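# Thompson Sampling for Multinomial Logit Contextual Bandits: Exact Regret Order without a Curvature Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling for assortment selection under a multinomial logit choice model with $d$ features, capacity $K$ and horizon $T$. Oh and Iyengar proved $\widetilde{\mathcal O}(d\sqrt T/\kappa)$ Bayesian regret and $\widetilde{\mathcal O}(d^{3/2}\sqrt T/\kappa)$ worst-case regret, where the inverse curvature $1/\kappa$ is at least of order $K^2$. Later work reached $\widetilde{\mathcal O}(d\sqrt T+d^2/\kappa)$. We show that their posterior sampling algorithm, unchanged and under the same normalization, has Bayesian regret
$$\mathcal O\Big(\big(\sqrt d+d/\sqrt K\big)\sqrt{T\log T}\Big)$$
for every prior and arbitrary revenues, with no term in $\kappa$. A tilted variant attains this bound in the worst case against adaptive contexts, although we do not give a polynomial-time sampler for it. The order is exact for both algorithms, including the logarithm, and it is optimal among all policies when $K\ge d$. For parameters of large norm, a one-sided floor on the true utilities replaces the curvature condition.

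## 1 Introduction

A bandit learner has to collect revenue while it is still estimating the model that generates that revenue. Upper confidence bound (UCB) methods act on the most favorable plausible model. Thompson sampling (TS) acts on a model drawn from the posterior.

In the multinomial logit (MNL) contextual bandit, an action is an assortment of at most $K$ out of $N$ items, and the feedback is the user's choice. Oh and Iyengar [1] gave the first TS guarantees for this problem. Their bounds are proportional to $1/\kappa$, where $\kappa$ is a uniform lower bound on the curvature of the likelihood, so they deteriorate at least quadratically in $K$. Later analyses moved $1/\kappa$ into an additive term. For general revenues and arbitrarily large catalogs, the leading term remained $d\sqrt T$.

We show that the regret of TS in fact improves with the capacity, and we determine its order. With features and parameter in the unit ball, as in [1], our results are as follows.

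(a) The algorithm TS-MNL of [1] has Bayesian regret $\mathcal O((\sqrt d+d/\sqrt K)\sqrt{T\log T})$ (Theorem 1).

(b) Drawing one parameter per round from a tilted posterior gives the same bound on the worst-case regret (Theorem 2).

(c) For $T\ge4d^4K^2$, both bounds are attained up to absolute constants. If $K=1$ or $K\ge d$, no policy does better (Theorem 3).

The upper bounds extend to parameters of any norm $B$. Very attractive items can make $\kappa$ exponentially small, yet they affect our bounds only through $\log B$. Very unattractive items add a term, and such a term is unavoidable (Proposition 1).

The analysis splits sampled models according to whether the capacity constraint binds. If it does not, the resulting assortments are nested, and their information ratio is an absolute constant. If it does, the assortment is full and the user rarely leaves without buying, which reduces the ratio from $d$ to $d/K$.

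## 2 Related Work

Chen, Wang and Zhou [2] and Perivier and Goyal [3] analyzed UCB methods for this problem. Lee and Oh [4] obtained regret $\widetilde{\mathcal O}(d\sqrt T+d^2/\kappa)$ for general revenues, and a leading term $d\sqrt{T/K}$ for equal revenues. In [5] they sharpened the leading term to $d\log(BT)$ times the square root of the cumulative revenue variance. Zhang et al. [6] give $\widetilde{\mathcal O}(d\sqrt T)$ leading-order Bayesian regret for TS in a model that includes pricing. For general revenues and $B=1$, the bounds compare as follows.

| Work | Criterion | Bound |
|---|---|---|
| [1], Theorem 1 | Bayesian | $\widetilde{\mathcal O}(d\sqrt T/\kappa)$ |
| [1], Theorem 2 | worst case | $\widetilde{\mathcal O}(d^{3/2}\sqrt T/\kappa)$ |
| [6], TS | Bayesian | $\widetilde{\mathcal O}(d\sqrt T)$ leading term |
| [5] | worst case | $\mathcal O(d\sqrt T\log T)+\widetilde{\mathcal O}(d^2/\kappa)$ |
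| Theorems 1–3 | both | $\Theta\big((\sqrt d+d/\sqrt K)\sqrt{T\log T}\big)$ |

Two existing guarantees are incomparable with ours. The bound of [5] can be smaller on low-variance instances. Sample splitting gives $\widetilde{\mathcal O}(\sqrt{dT\log N})$ for non-adaptive contexts [6], which is smaller when $\log N\ll d/K$.

An $\Omega(d\sqrt T)$ lower bound for general revenues is stated in [4]. By Theorem 2, it cannot hold with a constant independent of $K$ when revenues are shown before the assortment is chosen. As we understand that construction, its revenue vector depends on the hidden parameter and marks the best item, so a learner who sees the revenues can identify that item. We use no lower bound from [4].

Our proofs follow the information-ratio method of Russo and Van Roy [7], in the contextual form of Neu et al. [8]. The tilted posterior is a version of Zhang's Feel-Good TS [9]. Zhang and Luo [10] first applied it to MNL bandits and obtained a $\kappa$-free bound $\widetilde{\mathcal O}(\mathrm{poly}(K)\sqrt{dNT})$. Theorem 2 also removes the factor $\mathrm{poly}(K)$ from that rate. For linear bandits with a fixed action set, Gopalan [11] gives efficient sampling algorithms with optimal regret.

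The threshold structure of optimal assortments is classical [12], and [13] used it to get $N$-free regret without contexts or a capacity constraint. That only the unattractive tail is costly was observed for logistic bandits in [14]. Our main new ingredient is the decoupling inequality of Lemma 1. Other borrowed ideas are credited where they are used.

## 3 Problem Formulation

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\psi(u)=\min\{1,|u|\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_V^2=x^\top Vx$. Throughout, $1\le K\le N$ and $T\ge2$. The family $\mathcal S=\{S\subseteq[N]:|S|\le K\}$ includes the empty set.

### 3.2 MNL Contextual Bandits

In round $t$ the learner sees a feature vector $x_{ti}\in\mathbb R^d$ and a revenue $r_{ti}\in[0,1]$ for each item. (Items of negative revenue, allowed in [1], are never optimal and can be discarded.) Let $\mathcal F_t$ consist of this context and all earlier rounds. Define
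$$v_{ti}(\theta)=e^{x_{ti}^\top\theta},\qquad p_{t0}(S,\theta)=\frac1{1+\sum_{j\in S}v_{tj}(\theta)},\qquad p_{ti}(S,\theta)=v_{ti}(\theta)\,p_{t0}(S,\theta)\quad(i\in S).$$
The learner offers $S_t\in\mathcal S$ and observes $i_t\in S_t\cup\{0\}$, drawn with probabilities $p_{ti}(S_t,\theta^*)$.

The expected revenue is $R_t(S,\theta)=\sum_{i\in S}r_{ti}p_{ti}(S,\theta)$. Let $\lambda_t(\theta)=\max_{S\in\mathcal S}R_t(S,\theta)$, and let $S_t(\theta)$ be a maximizer chosen by any fixed measurable rule. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[\lambda_t(\theta^*)-R_t(S_t,\theta^*)\big]$$
for fixed $\theta^*$, and $\mathcal R_{\rm Bayes}(T)$ is its average over a prior. We also use the log-likelihood and the squared Hellinger distance to the truth:
$$\ell_t(\theta)=\sum_{\tau<t}\log p_{\tau i_\tau}(S_\tau,\theta),\qquad h_t^2(S,\theta)=\sum_{i\in S\cup\{0\}}\Big(\sqrt{p_{ti}(S,\theta)}-\sqrt{p_{ti}(S,\theta^*)}\Big)^2 .$$

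### 3.3 Assumptions

**Assumption 1.** *All features satisfy $\|x_{ti}\|\le1$, and $\theta^*\in\Theta:=\{\theta:\|\theta\|\le B\}$.*

**Assumption 2** (Bayesian results only). *The parameter is drawn from a prior $Q_0$ on $\Theta$. Given the earlier rounds, the context of round $t$ is independent of $\theta^*$.*

Assumption 2 is implicit in [1]. For the worst-case result, contexts may depend arbitrarily on the past and on $\theta^*$.

We make no curvature assumption. Our bounds involve deterministic numbers $\nu\in(0,1]$ and $\sigma\in[0,1/2]$ such that, almost surely,
$$v_{ti}(\theta^*)\ge\nu\ \text{ for all }t,i,\qquad p_{t0}(S,\theta^*)\big(1-p_{t0}(S,\theta^*)\big)\le\sigma^2\ \text{ for all }t\text{ and }|S|=K .$$
The values $\nu=e^{-B}$ and $\sigma^2=\min\{1/4,1/(K\nu)\}$ are always valid. If $K=N$, we waive the second condition and set $\sigma=0$. Put
$$H=d\log(1+2BT)+\log T+4,\qquad \gamma=4+20\sigma\sqrt d,\qquad \chi=\mathbf 1\{K<N\text{ and }\nu<1/e\}.$$

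For comparison, the constant of [1] satisfies $\kappa\le p_{ti}p_{t0}\le v_{ti}$, so $\nu=\kappa$ is valid too. Taking the least attractive item of a full assortment shows that $\kappa\le e/K^2$ when $B=1$.

## 4 Algorithm: TS-MNL

Algorithm 1 is the posterior sampling method of [1], and as in that paper we assume exact sampling. The assortment optimization takes polynomial time [12].

**Algorithm 1** (TS-MNL). Input: a prior $Q_0$. For $t=1,\dots,T$:

1. Observe the context.
2. Draw $\widetilde\theta_t$ from $Q_t(d\theta)\propto e^{\ell_t(\theta)}Q_0(d\theta)$.
3. Offer $S_t=S_t(\widetilde\theta_t)$ and observe $i_t$.

### 4.1 Bayesian Regret of TS-MNL

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathcal R_{\rm Bayes}(T)\le\gamma\sqrt{2HT}+\frac{900\,\chi H^2}{\nu}+2 .$$
*In particular, for $B=1$,*
$$\mathcal R_{\rm Bayes}(T)\le\big(4+33\sqrt{d/K}\big)\sqrt{2HT}+2=\mathcal O\Big(\big(\sqrt d+d/\sqrt K\big)\sqrt{T\log T}\Big).$$
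*Whatever the value of $\nu$, it also satisfies $\mathcal R_{\rm Bayes}(T)\le18\sqrt{2NHT}$.*

The term in $1/\nu$ is absent whenever the true utilities are at least $-1$, however large they may be. Without a capacity constraint, the regret is at most $4\sqrt{2HT}+2$ for every value of $\nu$.

The proof rests on a statement about one round, so we drop the index $t$. Write $v_i^*=v_i(\theta^*)$ and $p_i(S)=p_i(S,\theta^*)$. For every $S$, $\theta$ and real $\lambda$,
$$\lambda-R(S,\theta)=p_0(S,\theta)\Big[\lambda-\sum_{i\in S}v_i(\theta)(r_i-\lambda)\Big].\tag{1}$$
Set $b_i(\theta)=v_i(\theta)(r_i-\lambda(\theta))$. Taking $\lambda=\lambda(\theta)$ in (1) shows that $S(\theta)$ maximizes $\sum_{i\in S}b_i(\theta)$ over $\mathcal S$, and that
$$b_i(\theta)\ge0\ \text{ for }i\in S(\theta),\qquad \sum_{i\in S(\theta)}b_i(\theta)=\lambda(\theta)\le1.\tag{2}$$

Call $\theta$ *slack* if $S(\theta)$ contains every item with $r_i>\lambda(\theta)$, and *tight* otherwise. A tight $\theta$ has $|S(\theta)|=K<N$.

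For tight $\theta$, define the set of *overrated* items $O(\theta)=\{i\in S(\theta):b_i(\theta)>e\,v_i^*\}$. For slack $\theta$, let $O(\theta)=\emptyset$. Since $b_i(\theta)\le\min\{1,v_i(\theta)\}$ on $S(\theta)$,
$$i\in O(\theta)\quad\Longrightarrow\quad x_i^\top(\theta-\theta^*)>1\ \text{ and }\ v_i^*<1/e.\tag{3}$$
Finally, let
$$G(\theta)=\lambda(\theta)-R(S(\theta),\theta^*),\qquad D(\theta)=p_0(S(\theta))\sum_{i\in O(\theta)}b_i(\theta)\in[0,1].$$
Thus $G(\theta)$ is the amount by which $\theta$ overestimates the revenue of its own optimal assortment. By (3), $D\equiv0$ when $\chi=0$.

**Lemma 1** (Decoupling). *Fix a context and $\theta^*$. Let $\theta,\theta'$ be independent draws from any distribution on $\mathbb R^d$, and let $I=\mathbb E\,h^2(S(\theta),\theta')$. Then*
$$\mathbb E\,G(\theta)\le\gamma\sqrt I+\mathbb E\,D(\theta)\qquad\text{and}\qquad \mathbb E\,G(\theta)\le18\sqrt{NI}.$$

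Under posterior sampling, the expected regret of a round equals $\mathbb E\,G$. The values of $I$ sum to at most $2H$ in expectation, and (3) limits how often items can be overrated. Appendices B and C give the details.

## 5 Worst-Case Regret

Now fix $\theta^*$, and suppose that $\widetilde\theta_t$ is drawn from some $\mathcal F_t$-measurable distribution $Q_t$. The conditional regret of round $t$ is
$$\int G_t\,dQ_t-\Delta_t,\qquad\text{where }\ \Delta_t=\int\big(\lambda_t(\theta)-\lambda_t(\theta^*)\big)\,Q_t(d\theta).\tag{4}$$
Lemma 1 controls the first term for any $Q_t$. The term $\Delta_t$ has mean zero in the Bayesian analysis, but here it may be persistently negative.

In [1] this term is handled by making each round optimistic with constant probability. That requires several samples and an inflated covariance, and the inflation costs a factor $\sqrt d$. However, only the sum of the $\Delta_t$ matters in (4). Following [9], we control the sum by a small bias toward parameters that predict high revenue.

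## 6 TS-MNL with Tilted Sampling

Let $U$ be the uniform distribution on $\Theta$. Define the nested sets
$$\mathcal C_t=\Big\{\theta\in\Theta:\ \ell_\tau(\theta)\ge\max_\Theta\ell_\tau-3H\ \text{ for all }\tau\le t\Big\}.$$

**Algorithm 2** (TS-MNL with tilted sampling). Input: $B$, $T$ and $\eta>0$. For $t=1,\dots,T$:

1. Observe the context.
2. Draw $\widetilde\theta_t$ from
$$Q_t(d\theta)\propto\mathbf 1\{\theta\in\mathcal C_t\}\exp\Big(\tfrac12\ell_t(\theta)+\eta\sum_{\tau\le t}\lambda_\tau(\theta)\Big)U(d\theta).$$
If $U(\mathcal C_t)=0$, take $Q_t=U$.
3. Offer $S_t=S_t(\widetilde\theta_t)$ and observe $i_t$.

### 6.1 Worst-Case Regret of TS-MNL with Tilted Sampling

**Theorem 2.** *Under Assumption 1, Algorithm 2 with $\eta=\sqrt{2H/T}/\gamma$ satisfies*
$$\mathcal R(T)\le\gamma\sqrt{2HT}+\frac{900\,\chi H^2}{\nu}+3 .$$
*For $B=1$ and $\sigma^2=\min\{1/4,e/K\}$, this is $\mathcal O((\sqrt d+d/\sqrt K)\sqrt{T\log T})$. If $18\sqrt N$ replaces $\gamma$ in the choice of $\eta$, then $\mathcal R(T)\le18\sqrt{2NHT}+2$ for every value of $\nu$.*

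The algorithm needs neither $\kappa$ nor $\nu$, since $\sigma=1/2$ is always allowed. For $B=1$, the bound improves Theorem 2 of [1] by a factor of order at least $K^2\sqrt{d\min\{d,K\}}$. It improves the worst-case leading term of [5] by a factor of order $\sqrt{\min\{d,K\}\log T}$ and removes the additive term. The gain is statistical: the sampling density is in general not log-concave, whereas the sampler in [1] is Gaussian. The proof is in Appendix D.

## 7 Lower Bounds

An *instance* consists of a catalog, a prior and a context process satisfying Assumptions 1 and 2.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $B=1$, $d\ge2$, $K\ge1$ and $T\ge4d^4K^2$.*

*(a) On some instance, every policy has $\mathcal R_{\rm Bayes}(T)\ge c\sqrt{dT\log T}$.*

*(b) On some instance, $\mathcal R_{\rm Bayes}(T)\ge c\,d\sqrt{T\log T/K}$ for Algorithm 1, for Algorithm 2 with any $\eta$, and for the optimistic sampling algorithm of [1] with any sample size and any positive radius. If $K=1$, this holds for every policy.*

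Worst-case regret is at least Bayesian regret, so Theorems 1 and 2 are both sharp at $B=1$. For large $B$, the power of $1/\nu$ in the additive term cannot be lowered in general.

**Proposition 1.** *Let $\nu\le1/100$ and $T=\lfloor1/(20\nu)\rfloor$. There is an instance with floor $\nu$, $K=1$, $B=2\log(1/\nu)$ and $d=\mathcal O(\log^3(1/\nu))$ on which every policy has $\mathcal R_{\rm Bayes}(T)\ge T/4$.*

Both results are proved in Appendix E.

## 8 Discussions

Under the normalization of [1], the largest possible regret of TS-MNL is now known up to an absolute constant for $T\ge4d^4K^2$, and curvature plays no role in it. Two limitations remain. We do not know how to sample from the tilted posterior in polynomial time. Also, Theorem 3(b) concerns the listed sampling algorithms, so we make no minimax claim for $1<K<d$.

# Appendices

## A Likelihood Concentration for the MNL Model

With $x_{t0}=0$, we have $\nabla\log p_{ti}=x_{ti}-\sum_jp_{tj}x_{tj}$ and $\nabla R_t=\sum_ip_{ti}(r_{ti}-R_t)x_{ti}$. Hence $\log p_{ti}$ is 2-Lipschitz in $\theta$, and $\lambda_t$ is 1-Lipschitz.

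Fix a $(1/T)$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(1+2BT)^d$. The next lemma is the standard Hellinger bound for likelihood-ratio sets.

**Lemma 2.** *For every policy and every $\theta^*\in\Theta$, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t\le T+1$:*

*(i) $\mathcal C_t$ contains every point of $\Theta$ within distance $1/T$ of $\theta^*$;*

*(ii) every $\theta\in\mathcal C_t$ satisfies $\sum_{\tau<t}h_\tau^2(S_\tau,\theta)\le5H$.*

*Proof.* For fixed $\theta$,
$$\mathbb E\left[\sqrt{p_{ti_t}(S_t,\theta)/p_{ti_t}(S_t,\theta^*)}\ \Big|\ \mathcal F_t,S_t\right]=1-\tfrac12h_t^2(S_t,\theta).\tag{5}$$
Let $Y_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*)+\sum_{\tau<t}h_\tau^2(S_\tau,\theta)$. By (5), $e^{Y_t(\theta)/2}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $T|\mathcal N|$ with probability at most $1/(T|\mathcal N|)$. So with probability at least $1-1/T$, we have $Y_t\le2H-8$ on $\mathcal N$ for all $t$. Call this event $\mathcal E$.

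Moving $\theta$ by at most $1/T$ changes $\ell_t$ by at most 2. It multiplies each $\sqrt{p_{\tau i}}$ by at least $e^{-1/T}$, and so raises $h_\tau^2=2-2\sum_i\sqrt{p_{\tau i}(S_\tau,\theta)p_{\tau i}(S_\tau,\theta^*)}$ by at most $2/T$. Thus on $\mathcal E$ we have $Y_t\le2H$ throughout $\Theta$.

In particular $\max_\Theta\ell_t\le\ell_t(\theta^*)+2H$, which gives (i) because $H\ge2$. Any $\theta\in\mathcal C_t$ has $\ell_t(\theta)\ge\ell_t(\theta^*)-3H$, which gives (ii). $\square$

## B Proof of Theorem 1: Bayesian Regret Analysis

For either algorithm, let $I_t=\iint h_t^2(S_t(\theta),\theta')\,Q_t(d\theta)\,Q_t(d\theta')$.

**Lemma 3.** *Algorithm 1 satisfies $\sum_t\mathbb E\,I_t\le2H$.*

**Lemma 4.** *For either algorithm, on $\mathcal E$ we have $\sum_tD_t(\widetilde\theta_t)\mathbf 1\{\widetilde\theta_t\in\mathcal C_t\}\le900\,\chi H^2/\nu$.*

Given $\mathcal F_t$, the parameters $\widetilde\theta_t$ and $\theta^*$ are independent with law $Q_t$. Hence $\mathbb E\lambda_t(\theta^*)=\mathbb E\lambda_t(\widetilde\theta_t)$. Apply Lemma 1 conditionally on $(\mathcal F_t,\theta^*)$, followed by Cauchy–Schwarz and Lemma 3:
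$$\mathcal R_{\rm Bayes}(T)=\sum_t\mathbb E\,G_t(\widetilde\theta_t)\le\gamma\sqrt{2HT}+\sum_t\mathbb E\,D_t(\widetilde\theta_t).$$

The set $\mathcal C_t$ is $\mathcal F_t$-measurable, so $\mathbb P(\widetilde\theta_t\notin\mathcal C_t)=\mathbb P(\theta^*\notin\mathcal C_t)\le1/T$. Together with $\mathbb P(\mathcal E^c)\le1/T$, $D_t\le1$ and Lemma 4, this bounds the last sum by $900\chi H^2/\nu+2$.

For $B=1$, take $\nu=1/e$. Then $\chi=0$, we may take $\sigma^2\le e/K$, and $20\sqrt e<33$. The bound in terms of $N$ follows in the same way from the second inequality of Lemma 1. $\square$

## C Proofs of Lemmas for Theorem 1

### C.1 Proof of Lemma 1

We need two auxiliary lemmas. Call weights $(c_i)_{i\in S}$ *admissible for $S$* if $0\le c_i\le p_i(S)$ and $\sum_ic_i\le p_0(S)$.

**Lemma 5.** *Fix $S$ and $\theta$.*

*(a) Admissible weights satisfy $\sum_{i\in S}c_i\,\psi(x_i^\top(\theta-\theta^*))^2\le9h^2(S,\theta)$.*

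*(b) For $f\in[0,1]^S$, let $F=\sum_{i\in S}f_iv_i(\theta)$ and $F^*=\sum_{i\in S}f_iv_i^*$. Then*
$$h^2(S,\theta)\ge p_0(S)\,\frac{(\sqrt F-\sqrt{F^*})^2}{1+F}.$$

*Proof.* Write $p_i=p_i(S)$, $q_i=p_i(S,\theta)$, $a=\sqrt{q_0/p_0}$ and $\delta_i=x_i^\top(\theta-\theta^*)$. The distance from $(1,w)$ to the line spanned by $(1,y)$ gives
$$(a-1)^2+(ay-w)^2\ge\frac{(y-w)^2}{1+y^2}.\tag{6}$$

(a) We have $\sqrt{q_i/p_i}=ae^{\delta_i/2}$. By admissibility and (6),
$$h^2(S,\theta)\ge\sum_ic_i\big[(a-1)^2+(ae^{\delta_i/2}-1)^2\big]\ge\sum_ic_i\Big(1-\frac1{\cosh(\delta_i/2)}\Big).$$
Since $\cosh(\delta/2)\ge1+\delta^2/8$, the last bracket is at least $\delta_i^2/(8+\delta_i^2)\ge\psi(\delta_i)^2/9$.

(b) By $f_i\le1$ and the reverse triangle inequality,
$$\sum_{i\in S}(\sqrt{q_i}-\sqrt{p_i})^2\ge\Big(\sqrt{\textstyle\sum_if_iq_i}-\sqrt{\textstyle\sum_if_ip_i}\Big)^2=p_0\big(a\sqrt F-\sqrt{F^*}\big)^2 .$$
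Add the outside option's term $p_0(a-1)^2$ and apply (6). $\square$

The second lemma shows that the trace inequality behind the linear information ratio of [7] survives clipping. Its proof is related to the fact that a sparse matrix with nonzero diagonal has large rank [15].

**Lemma 6.** *Let $L\subseteq\mathbb R^d$ be a subspace of dimension at most $n$, where $n\ge1$. Let $\mu$ be a finite measure on $L\times\mathbb R^d$. Then*
$$\Big(\int\psi(x^\top z)\,\mu(dx,dz)\Big)^2\le4n\iint\psi(x^\top z')^2\,\mu(dx,dz)\,\mu(dx',dz').$$

*Proof.* Let $m$ be the integral on the left, and assume $m>0$. Let $\pi$ be the probability measure with density $\psi(x^\top z)/m$ with respect to $\mu$. For pairs with nonzero inner products, define
$$M\big((x,z),(x',z')\big)=\frac{\operatorname{sign}(x^\top z)\;x^\top z'}{\sqrt{|x^\top z|\,|x'^\top z'|}} .$$
The product $\psi(x^\top z)\psi(x'^\top z')$ is at most 1 and at most $|x^\top z||x'^\top z'|$. Hence
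$$\psi(x^\top z)\,\psi(x'^\top z')\,\psi(M)^2\le\psi(x^\top z')^2 .$$
The double integral is therefore at least $m^2\varepsilon$, where $\varepsilon=\mathbb E_{\pi\otimes\pi}\psi(M)^2$. It remains to show that $\varepsilon\ge1/(4n)$.

Evaluate $M$ on $2n$ independent draws from $\pi$. The resulting $2n\times2n$ matrix has unit diagonal and rank at most $n$. Write it as $\mathrm{Id}+E_1+E_2$, where $E_1$ holds the $k$ off-diagonal entries of magnitude above 1, and $E_2$ holds the other off-diagonal entries.

Then $\mathrm{Id}+E_2$ has rank at most $n+k$. So $E_2$ acts as $-\mathrm{Id}$ on a subspace of dimension at least $n-k$, which forces $k+\|E_2\|_F^2\ge n$. The left side is the sum of $\psi(M)^2$ over off-diagonal entries. Taking expectations gives $2n(2n-1)\varepsilon\ge n$. $\square$

*Proof of Lemma 1.* **Slack parameters.** Define the increasing function
$$\phi(\lambda)=\lambda-\sum_{i\in[N]}v_i^*(r_i-\lambda)_+ .$$
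By (1) and (2), a slack $\theta$ has $G(\theta)=p_0(S(\theta))\,\phi(\lambda(\theta))$.

Let $\theta,\theta'$ be slack, with $\lambda(\theta)\le\lambda':=\lambda(\theta')$ and with both values of $G$ positive. Both $S(\theta)$ and $S(\theta')$ contain every item with $r_i>\lambda'$. Apply Lemma 5(b) to the assortment $S(\theta)$ and the parameter $\theta'$, with $f_i=(r_i-\lambda')_+$. By (2), $F=\lambda'$ and $F^*=\lambda'-\phi(\lambda')$, and both lie in $[0,1]$. Therefore
$$8h^2(S(\theta),\theta')\ge p_0(S(\theta))\,\phi(\lambda')^2\ge G(\theta)G(\theta').$$
By symmetry, every slack pair satisfies
$$G(\theta)_+G(\theta')_+\le8h^2(S(\theta),\theta')+8h^2(S(\theta'),\theta).$$
Taking expectations and using independence,
$$\mathbb E\big[G(\theta)\mathbf 1\{\theta\text{ slack}\}\big]\le4\sqrt I.\tag{7}$$

**Tight parameters.** Let $\theta$ be tight, $p_0=p_0(S(\theta))$ and $\delta_i=x_i^\top(\theta-\theta^*)$. Set $c_i(\theta)=p_0b_i(\theta)/e$ for $i\in S(\theta)\setminus O(\theta)$. Set $c_i(\theta)=0$ for all other items, and for all items when $\theta$ is slack. By (1), (2) and $1-e^{-\delta}\le\psi(\delta)$,
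$$G(\theta)=p_0\sum_{i\in S(\theta)}b_i(\theta)(1-e^{-\delta_i})\le e\sum_ic_i(\theta)\psi(\delta_i)+D(\theta).$$

We have $c_i(\theta)\le p_0v_i^*=p_i(S(\theta))$ on $S(\theta)$, and $\sum_ic_i(\theta)\le p_0/e$. So these weights are admissible for $S(\theta)$. Because $|S(\theta)|=K$, they also satisfy
$$\sum_ic_i(\theta)\le\min\{p_0/e,\,1-p_0\}\le(1+1/e)\,p_0(1-p_0)\le(1+1/e)\sigma^2 .$$

Let $\mu$ be the average over $\theta$ of the measure that puts mass $c_i(\theta)$ at $(x_i,\theta-\theta^*)$ for each $i$. By Lemma 5(a), the double integral in Lemma 6 is
$$\mathbb E\Big[\sum_jc_j(\theta')\sum_ic_i(\theta)\,\psi\big(x_i^\top(\theta'-\theta^*)\big)^2\Big]\le9(1+1/e)\sigma^2I .$$
The features span a space of dimension at most $n=\min\{d,N\}$. Since $6\sqrt{e^2+e}<20$, Lemma 6 gives
$$\mathbb E\big[G(\theta)\mathbf 1\{\theta\text{ tight}\}\big]\le20\sigma\sqrt{nI}+\mathbb E\,D(\theta).\tag{8}$$
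If $K=N$, no parameter is tight and (8) is trivial. Adding (7) and (8) proves the first inequality.

**The bound in terms of $N$.** Write $D=\sum_iD^{(i)}$, where $D^{(i)}(\theta)=p_0(S(\theta))\,b_i(\theta)\mathbf 1\{i\in O(\theta)\}$. Apply Lemma 5(b) to $S(\theta)$ and $\theta'$, with $f_i=(r_i-\lambda(\theta'))\mathbf 1\{i\in O(\theta')\}$. Here $F=\sum_{i\in S(\theta)\cap O(\theta')}b_i(\theta')\le1$ and $F^*\le F/e$. Since $(1-e^{-1/2})^2/2>1/13$,
$$13h^2(S(\theta),\theta')\ge p_0(S(\theta))F\ge\sum_iD^{(i)}(\theta)D^{(i)}(\theta').$$
Thus $(\mathbb ED)^2\le N\sum_i(\mathbb ED^{(i)})^2\le13NI$. With (7), (8) and $\sigma\le1/2$, we obtain $\mathbb EG\le(4+10+\sqrt{13})\sqrt{NI}\le18\sqrt{NI}$. $\square$

### C.2 Proof of Lemma 3

Let $\bar p_{ti}(S)=\int p_{ti}(S,\theta)\,Q_t(d\theta)$. Condition on $\mathcal F_t$ and $S_t$. Then $\theta^*$ and a fresh draw $\theta'\sim Q_t$ are i.i.d., so
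$$\mathbb E\,h_t^2(S_t,\theta')=2\sum_i\operatorname{Var}\sqrt{p_{ti}(S_t,\theta^*)}\le2\,\mathbb E\sum_i\Big(\sqrt{p_{ti}(S_t,\theta^*)}-\sqrt{\bar p_{ti}(S_t)}\Big)^2 .$$
The squared Hellinger distance is at most the Kullback–Leibler divergence, and $\prod_t\bar p_{ti_t}(S_t)=\int e^{\ell_{T+1}}dQ_0$. Hence
$$\sum_t\mathbb E\,I_t\le2\,\mathbb E\Big[\ell_{T+1}(\theta^*)-\log\int e^{\ell_{T+1}}dQ_0\Big].$$

Partition $\Theta$ according to the nearest point of $\mathcal N$, and let $A^*$ be the cell containing $\theta^*$. Cells have diameter at most $2/T$, so the integral is at least $Q_0(A^*)e^{\ell_{T+1}(\theta^*)-4}$. The expectation is therefore at most $4+\mathbb E[-\log Q_0(A^*)]\le4+\log|\mathcal N|\le H$. $\square$

### C.3 Proof of Lemma 4

The argument is a randomized form of the eluder counting in [16]. Assume $\chi=1$, since otherwise $D_t\equiv0$. Fix a trajectory in $\mathcal E$, and let $z_t=\widetilde\theta_t-\theta^*$ and
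$$c_{ti}=\nu\,p_{t0}(S_t,\theta^*)\,b_{ti}(\widetilde\theta_t)\,\mathbf 1\{i\in O_t(\widetilde\theta_t),\ \widetilde\theta_t\in\mathcal C_t\}.$$
We must show that $\sum_{t,i}c_{ti}\le900H^2$. By (2) and the definition of $\nu$, these weights are admissible for $S_t$. Lemmas 5(a) and 2(ii) then give
$$\sum_{\tau<t}\sum_jc_{\tau j}\,\psi(x_{\tau j}^\top z_t)^2\le45H\qquad\text{whenever }\widetilde\theta_t\in\mathcal C_t.\tag{9}$$

With the trajectory held fixed, introduce independent auxiliary vectors $\xi_t$ as follows. Select item $i$ with probability $c_{ti}/(90H)$ and set $\xi_t=x_{ti}$. With the remaining probability, set $\xi_t=0$. Let $V_t=(2B)^{-2}\mathrm{Id}+\sum_{\tau<t}\xi_\tau\xi_\tau^\top$.

Suppose $\widetilde\theta_t\in\mathcal C_t$. By (9) and Markov's inequality, $\sum_{\tau<t}\psi(\xi_\tau^\top z_t)^2<1$ with probability at least $1/2$. In that case no term is clipped, so $\|z_t\|_{V_t}^2\le2$. By (3) and Cauchy–Schwarz, every item with $c_{ti}>0$ then has $\|x_{ti}\|^2_{V_t^{-1}}\ge1/2$. Since $\xi_t$ is independent of its predecessors,
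$$\mathbb E\log\big(1+\|\xi_t\|^2_{V_t^{-1}}\big)\ge\frac{\log(3/2)}2\cdot\frac{\sum_ic_{ti}}{90H}\ge\frac{\sum_ic_{ti}}{450H}.$$
This also holds trivially if $\widetilde\theta_t\notin\mathcal C_t$. On the other hand,
$$\sum_t\log\big(1+\|\xi_t\|^2_{V_t^{-1}}\big)=\log\frac{\det V_{T+1}}{\det V_1}\le d\log(1+4B^2T)\le2H .$$
Combining the last two displays proves the claim. $\square$

## D Proof of Theorem 2: Worst-Case Regret Analysis

The potential argument follows [9]. If $\eta>1$, then $\gamma\sqrt{2HT}=\eta\gamma^2T>T$ and there is nothing to prove. So assume $\eta\le1$, and define
$$Z_t=\int_{\mathcal C_t}\exp\Big(\tfrac12\big(\ell_t(\theta)-\ell_t(\theta^*)\big)+\eta\sum_{\tau<t}\big(\lambda_\tau(\theta)-\lambda_\tau(\theta^*)\big)\Big)U(d\theta).$$
Let $Z_t'$ be the same integral with the sum taken over $\tau\le t$. Note that $Z_1=1$.

**One step.** Suppose $Z_t>0$. Jensen's inequality gives
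$$Z_t/Z_t'=\int e^{-\eta(\lambda_t(\theta)-\lambda_t(\theta^*))}Q_t(d\theta)\ge e^{-\eta\Delta_t}.$$
Since $\mathcal C_{t+1}\subseteq\mathcal C_t$,
$$Z_{t+1}\le Z_t'\int\sqrt{p_{ti_t}(S_t,\theta)/p_{ti_t}(S_t,\theta^*)}\;Q_t(d\theta).$$
By (5), the last integral has mean $1-I_t/2$ given $\mathcal F_t$. Hence
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t\,e^{\eta\Delta_t-I_t/2}.$$
This also holds if $Z_t=0$, because then $Z_{t+1}=0$. Both $I_t$ and $\Delta_t$ are $\mathcal F_t$-measurable, so iterating gives $\mathbb E[Z_{T+1}e^W]\le1$, where $W=\sum_t(I_t/2-\eta\Delta_t)$.

**Final value.** Let $\alpha=1/(1+2BT)$. The set $(1-\alpha)\theta^*+\alpha\Theta$ is contained in $\Theta$, has $U$-measure $\alpha^d$, and lies within distance $1/T$ of $\theta^*$. On $\mathcal E$ it is contained in $\mathcal C_{T+1}$. The Lipschitz bounds of Appendix A then give $Z_{T+1}\ge\alpha^de^{-1-\eta}$.

By Markov's inequality, $Z_{T+1}e^W\le T$ with probability at least $1-1/T$. Therefore $W\le H$ with probability at least $1-2/T$.

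**Combining the results.** Let $X=\sum_t\big[\int(G_t-D_t)\,dQ_t-\Delta_t\big]$. By (4), $\mathcal R(T)=\mathbb EX+\sum_t\mathbb ED_t(\widetilde\theta_t)$, and $X\le T$ always. Lemma 1 and the inequality $\gamma\sqrt{I_t}\le I_t/(2\eta)+\eta\gamma^2/2$ give
$$X\le W/\eta+\eta\gamma^2T/2 .$$
When $W\le H$, the right side is at most $\gamma\sqrt{2HT}$. Thus $\mathbb EX\le\gamma\sqrt{2HT}+2$.

On $\mathcal E$, every $\mathcal C_t$ has positive volume, so $\widetilde\theta_t\in\mathcal C_t$. Lemma 4 yields $\sum_t\mathbb ED_t(\widetilde\theta_t)\le900\chi H^2/\nu+1$, which proves the first bound. For the bound in terms of $N$, repeat the argument with $D_t$ omitted and with the second inequality of Lemma 1. $\square$

## E Proofs of the Lower Bounds

### E.1 Auxiliary Lemmas

**Lemma 7.** *Let $\vartheta$ be uniform on $[-a,a]^m$, and let the data have law $P_\vartheta$. Suppose $\mathrm{KL}(P_\vartheta\|P_{\vartheta+ue_j})\le Ju^2$ whenever both points lie in the cube. Then every estimator $\hat\vartheta_j$ satisfies*
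$$\mathbb E|\vartheta_j-\hat\vartheta_j|\ge\tfrac1{16}(a^{-2}+J)^{-1/2}.$$

*Proof.* Take $u=(a^{-2}+J)^{-1/2}\le a$. By Pinsker's inequality, the two laws are within total variation distance $1/\sqrt2$. The risks at $\vartheta$ and $\vartheta+ue_j$ therefore sum to at least $u(1-1/\sqrt2)\ge u/4$. Integrating against the prior over $\{\vartheta_j\le0\}$ shows that twice the Bayes risk is at least $u/8$. $\square$

The logarithmic factor comes from features whose norms grow geometrically, an idea of Li, Wang and Zhou [17].

**Lemma 8.** *If $A\ge2$ and $n\ge A^2$, there are $\epsilon_1,\dots,\epsilon_n\in(0,1]$ with*
$$\sum_{k\le n}\frac{\epsilon_k}{\sqrt{A+\sum_{l<k}\epsilon_l^2}}=\frac12\sqrt{n\log n}.$$

*Proof.* Let $\rho=\log n/(4n)$ and $\epsilon_k^2=A\rho(1+\rho)^{k-1}$. Then $\epsilon_k^2\le\log n/(4n^{1/4})\le1$, and each summand equals $\sqrt\rho$. $\square$

We also use a consequence of Taylor's theorem. If the utilities in an assortment move by $(\delta_i)$, with $\delta_0=0$, the divergence between the two choice distributions is half the variance of $\delta_i$ under an intermediate model. In the instances below, each context is a fixed function of the past, so these divergences add over rounds by the chain rule.

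### E.2 Proof of Theorem 3

**Part (b).** As in [2, 4], the catalog contains $K$ copies of each item. Let $m=d-1$ and $a=1/\sqrt{2m}$. Let $\theta^*=(\vartheta,1/\sqrt2)$, with $\vartheta$ uniform on $[-a,a]^m$. Take $(\epsilon_t)$ from Lemma 8 with $n=T$ and $A=2m^2K$.

Let $\bar\vartheta_t$ be the posterior mean of $\vartheta$ given the earlier rounds. For each $\omega\in\{\pm1\}^m$, round $t$ has $K$ items with revenue 1 and feature vector
$$a\epsilon_t\big(\omega,\,-\sqrt2\,\omega^\top\bar\vartheta_t\big).$$
Both $\theta^*$ and the features have norm at most 1. The true utility of type $\omega$ is $a\epsilon_t\,\omega^\top(\vartheta-\bar\vartheta_t)$.

Algorithm 1 samples $\vartheta$ from a density, and the other two algorithms sample from densities on $\mathbb R^d$. In each case a single type almost surely has the largest sampled utility. So each algorithm offers $K$ copies of one type $\omega_t$.

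Offering $K$ copies of utility $u\in[-1,1]$ earns $f(u)=Ke^u/(1+Ke^u)$, and $1/(8K)\le f'(u)\le e/K$. Given $\mathcal F_t$, the type $\omega_t$ is independent of $\vartheta$, so its true utility has mean zero. The best utility is $a\epsilon_t\|\vartheta-\bar\vartheta_t\|_1$. The expected regret of round $t$ is therefore at least
$$\frac{a\epsilon_t}{8K}\sum_{j\le m}\mathbb E|\vartheta_j-\bar\vartheta_{tj}|.$$

Shifting $\vartheta_j$ by $u$ contributes divergence at most $\frac e{2K}(a\epsilon_\tau u)^2$ in round $\tau$. So Lemma 7 applies with $J=(2a^2/K)\sum_{\tau<t}\epsilon_\tau^2$, for which $a^{-2}+J=(2a^2/K)(A+\sum_{\tau<t}\epsilon_\tau^2)$. Summing over rounds with Lemma 8,
$$\mathcal R_{\rm Bayes}(T)\ge\frac m{128\sqrt{2K}}\sum_t\frac{\epsilon_t}{\sqrt{A+\sum_{\tau<t}\epsilon_\tau^2}}=\frac{m\sqrt{T\log T}}{256\sqrt{2K}} .$$

If $K=1$, every nonempty offer has the assumed form. An empty offer has more regret than any singleton and contributes no divergence. So the bound holds for all policies, which also proves (a) for $K=1$.

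**Part (a) for $K\ge2$.** We adapt the two-item construction of [18]. Let $\theta^*$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. Use $d$ blocks of $n=\lfloor T/d\rfloor$ rounds, and set all revenues to zero in any leftover rounds. Since $n\ge T/(2d)\ge\sqrt T\ge d^2$, we may take $(\epsilon_k)$ from Lemma 8 with $A=d$.

Let $g(u)=e^u/(1+e^u)$. In round $k$ of block $j$, put $y=g(\epsilon_k\theta_j^*)$ and define the context as follows.

- Item 1 has feature $\epsilon_ke_j$ and revenue 1.
- Item 2 has feature 0, and its revenue $r$ is the posterior mean of $y$.
- All other items have feature 0 and revenue 0.

Direct computation gives
$$R(\{1\},\theta^*)=y,\qquad R(\{1,2\},\theta^*)=y+\frac{r-y}{2+e^{\epsilon_k\theta_j^*}} .$$
Adding item 1 or removing zero-revenue items never lowers the revenue. So the regret is at least $(r-y)_+/5$ if item 2 is left out, and at least $(y-r)_+/5$ if it is offered. By the choice of $r$, both quantities have conditional mean $\mathbb E[|y-r|\mid\mathcal F_t]/10$.

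Since $g'\ge1/6$ on $[-1,1]$, we have $|y-r|\ge(\epsilon_k/6)\,|\theta_j^*-g^{-1}(r)/\epsilon_k|$. Lemma 7 applies with $J=\sum_{l<k}\epsilon_l^2$, so the round has expected regret at least $\epsilon_k/\big(960\sqrt{d+\sum_{l<k}\epsilon_l^2}\big)$. Summing over rounds and blocks,
$$\mathcal R_{\rm Bayes}(T)\ge\frac{d\sqrt{n\log n}}{1920}\ge\frac{\sqrt{dT\log T}}{3840}.\qquad\square$$

### E.3 Proof of Proposition 1

We hide one good item among many poor ones, in the spirit of [19]. Let $L=\log(1/\nu)$, $N=\lceil1/\nu\rceil$ and $m=\lceil4L^2\log N\rceil$.

By Hoeffding's inequality, two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/L$ in magnitude with probability at most $2e^{-m/(2L^2)}$. A union bound therefore gives unit vectors $z_1,\dots,z_N$ with $|z_i^\top z_j|\le1/L$ for $i\ne j$.

Set $d=m+1$. Give item $i$ revenue 1 and feature $(z_i,1)/\sqrt2$ in every round. Let $\theta^*=\sqrt2(Lz_j,1-L)$, with $j$ uniform on $[N]$, so that $\|\theta^*\|\le2L$. Item $j$ has utility 1, and all other utilities lie in $[-L,2-L]$.

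Fix the policy's internal randomness, and consider the at most $T$ items it offers if it never sees a purchase. With probability at least $1-T/N\ge0.95$, item $j$ is not among them. Given this, no purchase occurs with probability at least $1-e^2\nu T\ge0.63$. Thus with probability above $1/2$, item $j$ is never offered. Each round then has regret at least $g(1)-e^2\nu>1/2$, so $\mathcal R_{\rm Bayes}(T)\ge T/4$. $\square$
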